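\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The condition number of Wasserstein reweighing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Reweighing a training set brings it close to a target in the $1$-Wasserstein distance $W_1$, with the aim that stochastic gradient descent (SGD) will have nearly the same limiting distribution on both. We ask how small $W_1$ has to be.

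For noisy SGD with step size $h$ on a smooth non-convex loss with $k\ge3$ periodic parameters, the answer is $h^{(k+1)/2}$. The log-ratio of the two limiting densities is $O(h^{-(k+1)/2}W_1)$, however slowly the algorithm mixes, and this is tight up to logarithms. With a bounded third derivative the optimal exponent falls to $k/3+O(1)$.

The dimension matters even for a single neuron with boolean inputs. We give a dataset on which flipping one label of weight $O(2^{-k/3}h)$ moves the limiting distribution by $0.99$ in total variation. The isotropic diffusion model of SGD predicts an exponentially small change.
\end{abstract}

\section{Introduction}

A model often has to be trained on one dataset $\S$ when the data of interest look like another, $\T$. For example, $\S$ may hold the molecules that were assayed and $\T$ the molecules one cares about. Worah~\cite{worah} proposes to reweigh $\S$ by an approximate optimal transport computation. The justification is a bound
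\begin{equation}\label{eq:goal}
\|\rho_\S-\rho_\T\|_{\TV}\le\kappa\,W_1(\P_\S,\P_\T),
\end{equation}
where $\P_\S,\P_\T$ are the weights on the examples and $\rho_\S,\rho_\T$ are the limiting distributions of the network parameters. The factor $\kappa$ comes from the inverse of a diffusion operator, and it is not estimated there. Yet $1/\kappa$ is the accuracy that the reweighing must reach before \eqref{eq:goal} says anything. How large is $\kappa$?

There are two natural guesses in terms of the step size $h$. If SGD is modeled by a diffusion with constant isotropic noise, its limit is a Gibbs measure and $\kappa$ is of order $1/h$. If the noise from sampling the examples is kept, there is no formula for the limit, and perturbation theory bounds $\kappa$ by the mixing time, which can be exponential in $1/h$. We show that the truth is a power of $1/h$, set by the number $k$ of parameters and the smoothness of the loss.
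\begin{itemize}
\item Theorem~\ref{thm:two} gives $\kappa=O(h^{-(k+1)/2})$ for losses with two bounded derivatives. The metric entropy of the parameter space takes the place of the mixing time.
\item Theorem~\ref{thm:three} gives $\kappa=\tilde O(h^{-k/3-3/2})$ for three bounded derivatives. This uses the fact that SGD descends a loss.
\item Theorem~\ref{thm:lower} gives $\kappa=\tilde\Omega(h^{-1-(k-1)/r})$ for $r$ bounded derivatives. So the first exponent is exact, and the second is exact up to an additive $5/6$.
\item Theorem~\ref{thm:cube} gives $\kappa=\Omega(2^{k/3}/h)$ for one neuron with square loss on the boolean hypercube.
\end{itemize}

{\em Organization:} Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:stmt} states the problem and the main theorems, and Section~\ref{sec:ex} describes the hypercube example. Appendix~\ref{sec:formal} states the supporting results, and Appendix~\ref{sec:proofs} proves them.

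\section{Related work}\label{sec:rel}

The bound \eqref{eq:goal} is stated in~\cite{worah} for a uniformly elliptic diffusion model of SGD, first with isotropic noise and then, in a corollary with $W_1^2$ in place of $W_1$, with anisotropic noise. We work with the discrete algorithm, and supply ellipticity by adding Gaussian noise to the gradients.

Time-uniform stability of noisy SGD on non-convex losses is studied in~\cite{rrt,fr,zhu}. These bounds, like the general perturbation theorem of~\cite{rs}, divide by a rate of convergence to equilibrium. For a loss with several wells that rate is typically exponentially small in $1/h$; see~\cite{aimm} for the large deviations of SGD.

The same question arises in differential privacy, where one of $N$ examples is replaced. Altschuler and Talwar~\cite{at} settle the smooth convex case. For non-convex losses, the bound of Asoodeh and Diaz~\cite{ad} becomes small, in our scaling, only when $N$ is exponential in $1/h^2$. The bound of Chien and Li~\cite{cl} converges as training time grows, but its limit does not vanish with $1/N$. We know of no earlier published bound on $\kappa$ for non-convex SGD that is polynomial in $1/h$.

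For a chain with finitely many states, O'Cinneide~\cite{oc} bounds the relative change of the invariant measure in terms of the number of states, with no reference to mixing; see also~\cite{tvw}. Lemma~\ref{lem:struct} is a continuous counterpart. Counting one state for each cell of side $h$ would suggest $\kappa\approx h^{-k}$, and our exponents are about a half and a third of that.

Several tools are borrowed. Lemma~\ref{lem:kato} is a discrete form of Kato's inequality. We couple by change of measure, as in~\cite{atw,at,cl}. The descent argument in Lemma~\ref{lem:calm} follows the analysis of SGD in balls of radius $h^{1/3}$ by Fang, Lin and Zhang~\cite{flz}. The lower bounds use Hajek's drift argument~\cite{hajek} and perturbed test functions~\cite{kushner}. They rest on the ratchet effect of B\"uttiker and Landauer~\cite{but,land}, in which position-dependent noise turns a periodic potential into a steady current. Currents in SGD are discussed in~\cite{cs}. The convex lower bound in~\cite{at} is a slightly biased walk on an interval. Ours is such a walk on a very long coiled curve.

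\section{Problem statement and overview of results}\label{sec:stmt}

Labeled examples $z$ come from a finite metric space with metric $d$, and $W_1$ is taken with respect to $d$. The parameters $w$ lie in the torus $\mathbb T^k=(\R/2\pi\Z)^k$. Given weights $\P$ on the examples and a step size $h\in(0,1/2]$, training runs
\begin{equation}\label{eq:sgd}
w_{n+1}=w_n-h\nabla\ell(w_n,z_n)+h\xi_n,\qquad z_n\sim\P,\quad \xi_n\sim N(0,I_k),
\end{equation}
with all $z_n,\xi_n$ independent.\footnote{A mini-batch drawn with replacement can be treated as one example. With the average distance between batches this does not increase $W_1$.} This chain has a unique limiting distribution, which has a positive density. We call it $\rho_\S$ for $\P=\P_\S$ and $\rho_\T$ for $\P=\P_\T$.

\begin{assumption}\label{as}
The loss is \emph{$(r,B)$-smooth}, for an integer $r\ge2$ and $B\ge1$. That is, each $\ell(\cdot,z)$ is $C^r$, its derivatives of orders $1,\dots,r$ have operator norm at most $B$, and
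$|\nabla\ell(w,z)-\nabla\ell(w,z')|\le B\,d(z,z')$.
\end{assumption}

Write $L=\E_{z\sim\P}\,\ell(\cdot,z)$. For comparison, the isotropic model $dw=-\nabla L\,dt+\sqrt h\,d\mathrm B_t$ has invariant density proportional to $e^{-2L/h}$. The torus has diameter $\pi\sqrt k$, so that model satisfies \eqref{eq:goal} with $\kappa=2\pi B\sqrt k/h$.

\subsection{Smooth losses}

\begin{theorem}\label{thm:two}
Let $k\ge3$ and let the loss be $(2,B)$-smooth. There is a constant $C=C(k,B)$ such that, for every set $A$ of positive volume,
\[
\left|\log\frac{\rho_\S(A)}{\rho_\T(A)}\right|\le C\,h^{-(k+1)/2}\,W_1(\P_\S,\P_\T).
\]
\end{theorem}

The right side also bounds $\|\rho_\S-\rho_\T\|_{\TV}$. The theorem remains true if the parameters are clipped to a box (Remark~\ref{rem:box}). Taking $d$ to be the discrete metric, it shows that a sample from the limiting distribution on $N$ examples is $O(h^{-(k+1)/2}/N)$-differentially private.

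The response to a change of weights is governed by the solution $u$ of a Poisson equation. This function can be exponentially large, but only its mean change in one step matters. We bound that change by counting the ranges of values in which $u(w_n)$ lingers for $1/h$ steps. Starting points within $\sqrt h$ of each other can be coupled in that time, so the count comes down to the metric entropy at scale $\sqrt h$.

\subsection{One more derivative}

\begin{theorem}\label{thm:three}
Let $k\ge3$ and let the loss be $(3,B)$-smooth. Then Theorem~\ref{thm:two} holds with $h^{-(k+1)/2}$ replaced by $h^{-k/3-3/2}\log^{4k}(1/h)$.
\end{theorem}

The loss cannot decrease forever, so SGD soon reaches a point near which it rests. The loss is almost convex there, and coupling works from the much larger distance $h^{1/3}$, up to logarithms.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $k,r\ge2$. For all small $h$ there are a $(r,3^r)$-smooth loss on $k+3$ examples and two weightings with
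\[
W_1(\P_\S,\P_\T)\le C(k,r)\,h\,\bigl(h\log(1/h)\bigr)^{(k-1)/r}
\qquad\text{and}\qquad \|\rho_\S-\rho_\T\|_{\TV}\ge0.99 .
\]
\end{theorem}

Thus the worst-case exponent of $1/h$ is $(k+1)/2$ for $r=2$, and it lies in $[k/3+2/3,\,k/3+3/2]$ for $r=3$. We do not close this gap, and we have no matching upper bound for $r\ge4$. Theorems~\ref{thm:three} and~\ref{thm:lower} are proved for periodic parameters only.

\section{Example application: one neuron on the hypercube}\label{sec:ex}

Take one neuron with a Fourier activation, integer inputs $x$, real labels $y$ and square loss:
\begin{equation}\label{eq:loss}
\ell(w,(x,y))=\tfrac12\bigl|y-e^{i\ip xw}\bigr|^2=\tfrac12(1+y^2)-y\cos\ip xw .
\end{equation}
This loss is periodic in $w$, so \eqref{eq:sgd} is the unconstrained algorithm read modulo $2\pi$.

\begin{theorem}\label{thm:cube}
There is an absolute constant $C$ with the following property. Let $k=3n+1\ge C$ and $h\le k^{-C}$. There are $k+3$ examples in $\{0,1\}^k\times\{\pm1\}$, each input having at most three ones, and two weightings that differ by flipping one label of weight at most $C2^{-k/3}h$, such that $\|\rho_\S-\rho_\T\|_{\TV}\ge0.99$.
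\end{theorem}

Here $W_1\le C2^{-k/3}h$ in the Hamming metric, so the two Gibbs densities of the isotropic model agree up to a factor $1+O(2^{-k/3})$.

{\em Construction:} Name the parameters $a_0,\dots,a_n$ and $b_i,c_i$ for $0\le i<n$. For each $i<n$, three examples with label $1$ hold the sums
\begin{equation}\label{eq:gears}
a_i+b_i,\qquad a_i+c_i,\qquad b_i+c_i+a_{i+1}
\end{equation}
near zero. These force $a_{i+1}\approx2a_i$, so the parameters form a train of gears. The input that reads $a_{n-1}$ occurs with both labels. It adds only a constant to the mean loss, but it makes the noise depend on position. Finally, the rare example reads $a_n+a_0$.

{\em Effect of reweighing:} Together with the uneven noise, the rare example exerts a tiny net torque on the fast gears. The train multiplies that torque by about $2^n$, which is enough to hold the slowest gear $a_0$ in place. Flipping the label moves its resting position by half a turn. This is a statement about the limit: the two runs can be coupled until the rare example is first drawn, which takes exponentially long.

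\appendix
\section{Formal setup and theorem statements}\label{sec:formal}

\subsection{Metric entropy in place of mixing time}

In this subsection and its proofs, $c$ and $C$ are positive constants depending only on $k$ and $B$. Let $K=K_\P$ be the transition kernel of \eqref{eq:sgd}, and let $\rho$ be its invariant measure. The \emph{overlap} of two starting points is
\[
\omega_t(x,x')=1-\|K^t(x,\cdot)-K^t(x',\cdot)\|_{\TV},
\]
and it is non-decreasing in $t$.

\begin{definition}
A function $u$ is \emph{admissible} for $\P$ if $\int|u-Ku|\,d\rho\le1$ and $\sup|u|<e^{C_*/h}$. Here $C_*=C_*(k,B)$ is fixed in the proof of Lemma~\ref{lem:red}. We write $U_n=u(w_n)$, where $w_0\sim\rho$.
\end{definition}

\begin{lemma}\label{lem:red}
Suppose that $\E|U_1-U_0|\le\Theta$ for every $\P$ and every $u$ admissible for $\P$. Then
$|\log(\rho_\S(A)/\rho_\T(A))|\le C(1+\Theta)W_1(\P_\S,\P_\T)$ for every $A$ of positive volume.
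\end{lemma}

\begin{lemma}\label{lem:far}
If $t\ge1/h$, then $\omega_t(x,x')\ge\frac12\exp(-C|x-x'|^2/h)$ for all $x,x'$.
\end{lemma}

\begin{lemma}[Structural Lemma]\label{lem:struct}
Let $k\ge3$, $t\ge1/h$ and $\sqrt h\le\sigma\le1$. Suppose that a Borel set $Z\subseteq\mathbb T^k$ satisfies:
\begin{enumerate}
\item from every starting point, the chain visits $Z$ by time $t$ with probability at least $1/2$;
\item $\omega_t(x,x')\ge c$ whenever $x,x'\in Z$ and $|x-x'|\le\sigma$.
\end{enumerate}
Then every admissible $u$ has $\E|U_1-U_0|\le C\sqrt t\,\sigma^{2-k}/h$.
\end{lemma}

\begin{lemma}\label{lem:calm}
If the loss is $(3,B)$-smooth and $h\le c$, then the hypotheses of Lemma~\ref{lem:struct} hold for some $Z$, with $t\le Ch^{-7/3}$ and $\sigma=h^{1/3}\log^{-4}(1/h)$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:three}]
By Lemma~\ref{lem:far}, Lemma~\ref{lem:struct} applies with $Z=\mathbb T^k$, $t=\lceil1/h\rceil$ and $\sigma=\sqrt h$. This gives $\Theta=Ch^{-(k+1)/2}$. With three derivatives and $h\le c$, Lemma~\ref{lem:calm} gives
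$\Theta=Ch^{-7/6}h^{(2-k)/3}h^{-1}\log^{4k}(1/h)$. Apply Lemma~\ref{lem:red} in each case. For $h>c$, Theorem~\ref{thm:three} follows from Theorem~\ref{thm:two}.
\end{proof}

\subsection{Gear trains}

In this subsection and its proofs, $k\ge2$, the loss is \eqref{eq:loss}, and constants are absolute unless indicated.

\begin{definition}
A \emph{gear train} of size $\mu\ge1$ and ratio $M\ge1$ consists of vectors $x_1,\dots,x_{k-1},p,q\in\Z^k$ with the following properties. Let $X$ be the matrix with rows $x_i$. Then
\[
|x_i|\le\mu,\qquad XX^{\top}\succeq(\mu/20)^2I,\qquad |p|=1,\qquad |q|\le3,
\]
and some unit vector $v$ spanning $\ker X$ has $\nu:=\ip pv\ge1/3$ and $\ip qv=\nu/M$.
\end{definition}

Given a label $\varepsilon\in(0,2/\mu]$, a weight $\delta$ and a sign $y=\pm1$, let $\P_y$ put weight
\[
\frac{1-\delta}{2(k-1)}\ \text{ on each }(x_i,\varepsilon),\qquad
\frac{1-\delta}4\ \text{ on each of }(p,\pm1),\qquad
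\delta\ \text{ on }(2p+q,\,y).
\]
Let $\rho_y$ be its limiting distribution, and put $Q(w)=\sum_i\sin^2\ip{x_i}w$.

\begin{lemma}\label{lem:conf}
For every $\eta\in(0,1/10)$ there is $C_\eta$ such that, if $\delta\le h$ and $\varepsilon\ge k^{C_\eta}h\log(M/h)$, then $\rho_y(Q>\eta^2)\le(h/M)^3$.
\end{lemma}

\begin{theorem}\label{thm:gear}
There is a constant $C_1$ such that, if $M\ge C_1$ and $\varepsilon\ge k^{C_1}h\log(M/h)$, then $\|\rho_{+1}-\rho_{-1}\|_{\TV}\ge0.99$ for some $\delta\le C_1h/M$.
\end{theorem}

\section{Proofs and details}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:red}}

Let $\gamma_s$ be the density of $N(0,sI)$, and let $G_s$ be the kernel that adds $N(0,sh^2I)$. For $|g|\le B+1$,
\[
\gamma_1(\xi+g)\ge c\,\gamma_{3/4}(\xi),\qquad
\gamma_1(\xi+g)+|\nabla\gamma_1(\xi+g)|\le C\gamma_{3/2}(\xi).
\]
The first bound gives $K^2\ge cG_{3/4}^2=cG_{3/2}$, whatever the weights. Put $D=K_{\P_\T}-K_{\P_\S}$. Integrating the gradient bound over an optimal coupling of $\P_\S$ and $\P_\T$ gives
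\begin{equation}\label{eq:dom}
|D|(x,\cdot)\le CW_1\,G_{3/2}(x,\cdot)\le CW_1\,K^2(x,\cdot).
\end{equation}
Similarly $K(x',\cdot)\le CK^2(x,\cdot)$ when $|x-x'|\le h$, and so $K^j(x',\cdot)\le CK^{j+1}(x,\cdot)$ for all $j\ge1$. Chain these inequalities along a geodesic. With $n=\lceil\pi\sqrt k/h\rceil+1$,
\begin{equation}\label{eq:doeb}
K(x',\cdot)\le e^{C/h}K^n(x,\cdot)\qquad\text{for all }x,x'.
\end{equation}
This is a Doeblin condition, so $\|K^j(x,\cdot)-\rho\|_{\TV}\le(1-e^{-C/h})^{\lfloor j/n\rfloor}$.

Now let $K$ and $\rho=\rho_\theta$ correspond to $(1-\theta)\P_\S+\theta\P_\T$. Put $f=K1_A/\rho(A)$. Then $\int f\,d\rho=1$, and integrating \eqref{eq:doeb} over $x\sim\rho$ gives $f\le e^{C/h}$. The series $u=\sum_{j\ge0}K^j(f-1)$ therefore converges, with $\sup|u|<e^{C_*/h}$ for a suitable $C_*$. Since $u-Ku=f-1$, the function $u/2$ is admissible.

The function $F=u+1_A/\rho(A)$ satisfies $F-KF=1_A/\rho(A)-1$. Hence
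\[
\frac{\rho_{\theta'}(A)}{\rho_\theta(A)}-1=\int(F-KF)\,d\rho_{\theta'}=(\theta'-\theta)\int DF\,d\rho_{\theta'} .
\]
As $\rho(A)F$ is bounded uniformly in $A$, this shows that $\rho_{\theta'}\to\rho_\theta$ in total variation as $\theta'\to\theta$. It then shows that $\frac{d}{d\theta}\log\rho_\theta(A)=\int DF\,d\rho$. By \eqref{eq:dom} and $D1=0$,
\[
\Bigl|\int DF\,d\rho\Bigr|\le CW_1\bigl(\E|u(w_2)-u(w_0)|+1\bigr)\le CW_1(4\Theta+1).
\]
Integrate over $\theta\in[0,1]$.\qed

\subsection{Proof of Lemma~\ref{lem:far}}

Lift to $\R^k$. Run $w_n$ from $x$ using $(z_n,\xi_n)$, and run $w_n'$ from $x'$ using $(z_n,\xi_n+s_n)$. The shift $s_n$ may depend on the past and on $z_n$. By the chain rule for relative entropy,
\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(\mathrm{law}(w_t')\,\|\,K^t(x',\cdot)\bigr)\le\tfrac12\sum_{n<t}\E|s_n|^2 .
\end{equation}
Write $e_n=w_n'-w_n$. It suffices to treat $t=\lceil1/h\rceil$. Choose
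\[
s_n=\nabla\ell(w_n',z_n)-\nabla\ell(w_n,z_n)-e_0/(ht).
\]
Then $e_n=(1-n/t)e_0$, so $w_t'=w_t$ and $|s_n|\le(B+1)|e_0|$. The Bretagnolle--Huber inequality $1-\TV\ge\frac12e^{-\mathrm{KL}}$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:struct}}

\begin{lemma}\label{lem:kato}
Let $u$ be admissible, let $I\subseteq\R$ be an interval (possibly a point or a half-line), and let $\tau\le n$ be a stopping time. Then $\E[\dist(U_\tau,I);\,U_0\in I]\le n$.
\end{lemma}

\begin{proof}
Put $F=\dist(u,I)$. By Jensen's inequality, $KF\ge\dist(Ku,I)\ge F-|u-Ku|$. So the negative part of $KF-F$ has $\rho$-integral at most $1$. Since $\int(KF-F)\,d\rho=0$, so does the positive part. By optional stopping, the expectation in the statement is at most $\sum_{j<n}\E(KF-F)^+(w_j)\le n$.
\end{proof}

{\em Step 1: cutting the range of $u$.} Let $R=e^{C_*/h}$, and let $\mathfrak m$ be the law of $U_0$. Start from $a_0=-R$. Let $a_j$ be the least $a\in(a_{j-1},R]$ with $(a-a_{j-1})\,\mathfrak m((a_{j-1},a])\ge t$, and stop when there is none. This produces disjoint intervals $I_j=(a_{j-1},a_j]$, $1\le j\le J$, whose lengths $\lambda_j$ satisfy
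\[
\lambda_j\ge\lambda_j\mathfrak m(I_j)\ge t.
\]
Their interiors, their right endpoints and $(a_J,R)$ are $2J+1$ pieces that cover the range of $u$. Each piece $I$ has $|I|\,\mathfrak m(I)\le t$.

Fix a piece $I$, and let $\bar U$ be the point of its closure nearest to $U_1$. When $U_0\in I$,
\[
(\bar U-U_0)^2\le2\int_I\Bigl[(U_1-a)^+1_{U_0\le a}+(a-U_1)^+1_{U_0\ge a}\Bigr]da .
\]
By Lemma~\ref{lem:kato} for half-lines, the right side has mean at most $4|I|$. Cauchy--Schwarz gives $\E[|\bar U-U_0|;U_0\in I]\le2\sqrt t$. Lemma~\ref{lem:kato} also gives $\E[|U_1-\bar U|;U_0\in I]\le1$. Summing over the pieces,
\[
\E|U_1-U_0|\le(2J+1)(2\sqrt t+1).
\]
It remains to prove that $J\le C\sigma^{2-k}/h$. We may assume $J\ge1$.

{\em Step 2: a point of $Z$ for each interval.} Let $\tau_Z$ be the hitting time of $Z$. The event $\{U_0\in I_j,\ \tau_Z\le t\}$ has probability at least $t/(2\lambda_j)$. Apply Lemma~\ref{lem:kato} with $\tau=\min(\tau_Z,t)+t$, and use the strong Markov property. We get a point $x_j\in Z$ with
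\[
\int\dist(u,I_j)\,dK^t(x_j,\cdot)\le4\lambda_j .
\]
Renumber the intervals so that $\lambda_1\le\dots\le\lambda_J$, and write $\omega_{ij}=\omega_t(x_i,x_j)$. Integrate the inequality $\dist(I_i,I_j)\le\dist(u,I_i)+\dist(u,I_j)$ against the common part of $K^t(x_i,\cdot)$ and $K^t(x_j,\cdot)$. For $i<j$ this gives $\dist(I_i,I_j)\le8\lambda_j/\omega_{ij}$. So the functions $\psi_j(a)=\lambda_j+\dist(a,I_j)$ satisfy
\begin{equation}\label{eq:psi}
\psi_i\le\psi_j+9\lambda_j/\omega_{ij}\qquad(i<j).
\end{equation}

{\em Step 3: counting.} Go through the indices in order. Call $j$ a \emph{leader} if $|x_j-x_i|>\sigma$ for every earlier leader $i$. Let $\psi$ be the minimum of $\psi_i$ over all leaders. By \eqref{eq:psi} and hypothesis 2, we have $\psi\le C\lambda_j$ on $I_j$ for every $j$. The intervals are disjoint, so
\[
J\le C\int_{-R}^R\frac{da}{\psi(a)} .
\]
We bound this integral by adding the leaders one at a time. The first contributes at most $1+2\log(1+2R)\le C/h$. For a later leader $j$, let $x_i$ be the nearest point of an earlier leader, at distance $D_j>\sigma\ge\sqrt h$. By \eqref{eq:psi} and Lemma~\ref{lem:far}, adding $j$ increases the integral by at most
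\[
\int_\R\Bigl(\frac1{\psi_j}-\frac1{\psi_j+9\lambda_j/\omega_{ij}}\Bigr)da\le1+2\log(1+9/\omega_{ij})\le CD_j^2/h .
\]
The points of the leaders with $D_j>s$ are $s$-separated in $\mathbb T^k$, so there are at most $Cs^{-k}$ of them. As $k\ge3$,
\[
\sum_jD_j^2\le C\sum_{i\ge0}(2^{i+1}\sigma)^2(2^i\sigma)^{-k}\le C\sigma^{2-k}.
\]
Hence $J\le C(1+\sigma^{2-k})/h\le C\sigma^{2-k}/h$.\qed

\begin{remark}\label{rem:box}
Suppose that each iterate is clipped to $[0,2\pi]^k$ instead of being wrapped, and that $G_s$ is clipped too. Apart from the diameter, two points in the proof of Theorem~\ref{thm:two} change.

First, we need $G_{3/4}^2\ge3^{-k}G_{3/2}$. In one coordinate, condition on the sum $s$ of the two increments from $x$. If $x+s\in[0,2\pi]$, the intermediate point lies in that interval with probability at least $1/3$. Otherwise the second increment has the sign of $s$ with probability at least $1/2$. On these events the two clipped steps end at the clipped value of $x+s$.

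Second, in Lemma~\ref{lem:far}, choose $s_n$ so that the difference before clipping is $(1-\frac1{t-n})e_n$. Clipping does not increase distances, so $|e_n|\le(1-n/t)|e_0|$, and again $|s_n|\le(B+1)|e_0|$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:calm}}

Put $\Lambda=\log(1/h)$, $R=h^{1/3}$ and $n_1=\lceil h^{-4/3}\Lambda^{-3}\rceil$. Throughout, $h$ is small in terms of $k$ and $B$. An \emph{epoch} from $x$ ends at the first time $\tau$ when $|w_\tau-x|>R$ or $\tau=n_1$. It \emph{exits} if $|w_\tau-x|>R$. Let $Z$ be the set of points whose exit probability is less than $c_0$. The constant $c_0\le1/8$ is chosen in Step 3.

{\em Step 1: an identity.} Lift to $\R^k$ and take $x=0$. The vectors
\[
\zeta_n=\xi_n+\nabla L(w_n)-\nabla\ell(w_n,z_n)
\]
are martingale differences. In each direction they are conditionally $C$-sub-Gaussian, with conditional variance at least $1$. Fix an orthonormal eigenbasis of $\nabla^2L(0)$, and consider one of its vectors, with eigenvalue $\lambda$. Let $g,\bar w_n,\bar\zeta_n$ be the components of $\nabla L(0),w_n,\zeta_n$ along it. With $b=1-h\lambda\in[\frac12,\frac32]$, define
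\[
S_n=\sum_{j<n}b^j,\qquad N_n=\frac1{S_n}\sum_{j<n}b^{n-1-j}\bar\zeta_j,\qquad v_n=\frac1{S_n^2}\sum_{j<n}b^{2j}\ge\frac1n .
\]
Before time $\tau$, the gradient $\nabla L(w_n)$ is within $BR^2\le n_1^{-1/2}$ of its linearization at $0$. Solving the linear recursion gives
\begin{equation}\label{eq:lin}
\Bigl|g+\frac{\bar w_n}{hS_n}-N_n\Bigr|\le n_1^{-1/2}\qquad(1\le n\le\tau).
\end{equation}
Also $h\lambda S_n=1-b^n$ and $(1+b)v_n=(1+b^n)/S_n$, so
\begin{equation}\label{eq:id}
\frac1{hS_n}-\frac\lambda2=\frac{(1+b)v_n}{2h}.
\end{equation}

{\em Step 2: the chain reaches $Z$.} Outside an event of probability $Cn_1e^{-c\Lambda^2}\le h^2$, we have $|\xi_n|\le\Lambda$ and $|N_n|\le\Lambda\sqrt{v_n}$, for all $n\le n_1$ and all $k$ directions. In that case $|w_\tau|\le2R$, and \eqref{eq:lin} and \eqref{eq:id} give
\[
g\bar w_\tau+\frac\lambda2\bar w_\tau^2\le2\Lambda\sqrt{v_\tau}\,|\bar w_\tau|-\frac{v_\tau}{2h}\bar w_\tau^2\le4\Lambda^2h-\frac{\bar w_\tau^2}{4hn_1}.
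\]
Sum over the directions and add the Taylor remainder, which is at most $CR^3=Ch$:
\[
L(w_\tau)-L(0)\le C\Lambda^2h-\frac{|w_\tau|^2}{4hn_1}.
\]
The subtracted term is at least $\Lambda^3h/8$ if the epoch exits. The oscillation of $L$ is at most $C$. So an epoch started outside $Z$ changes $L$, in expectation, by at most
\[
C\Lambda^2h-(c_0-h^2)\Lambda^3h/8+Ch^2\le-h .
\]
Run epochs one after another. The expected number before one starts in $Z$ is at most $C/h$. By Markov's inequality, hypothesis 1 holds with $t=\lceil Cn_1/h\rceil$.

{\em Step 3: the loss is almost convex near $Z$.} Take $n=n_1$. We have $\E(N_n-g)^2\ge v_n+g^2$ and $\E(N_n-g)^4\le C(v_n+g^2)^2$. By the Paley--Zygmund inequality, $|N_n-g|\ge\sqrt{v_n}/2$ with probability at least a constant. Let $c_0$ be the smaller of this constant and $1/8$.

If $x\in Z$, this event meets the event of no exit. For $\lambda<0$ we have $S_n\ge n$, so \eqref{eq:lin} gives
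\[
\sqrt{v_n}/2\le R/(hn_1)+n_1^{-1/2}\le2\Lambda^{3/2}n_1^{-1/2}.
\]
By \eqref{eq:id}, $h|\lambda|\le(1+b)v_n\le40\Lambda^3/n_1$. Put $n_2=\lceil n_1/\Lambda^3\rceil$. Since $hR\le1/n_2$ and the Hessian is $B$-Lipschitz,
\begin{equation}\label{eq:conv}
h\nabla^2L\succeq-(C/n_2)I\qquad\text{within distance $2R$ of }x .
\end{equation}

{\em Step 4: coupling.} Let $x\in Z$ and $|x'-x|\le\sigma$. In the coupling of \eqref{eq:kl}, for $n<n_2$, put
\[
\tilde e_n=e_n-h\bigl(\nabla\ell(w_n',z_n)-\nabla\ell(w_n,z_n)\bigr),\qquad s_n=-\frac{\tilde e_n}{h(n_2-n)} .
\]
Let $\tau'$ be the first time that $|w_n-x|>R$ or $|e_n|>R$, and use $s_n=0$ instead from then on. For $n<\tau'$ we have $e_{n+1}=(1-\frac1{n_2-n})\tilde e_n$. Also, by \eqref{eq:conv} and $h^2\le1/n_2$, the mean of $|\tilde e_n|^2$ over $z_n$ is at most $(1+C/n_2)|e_n|^2$. Hence
\[
(1+C/n_2)^{-n}\,|e_n|^2/(1-n/n_2)^2,\qquad n<n_2,
\]
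stopped at $\tau'$, is a supermartingale. It follows that
\[
\Pr(\tau'<n_2)\le c_0+C\sigma^2/R^2\le\tfrac18+C\Lambda^{-8},\qquad
\sum_{n<n_2}\E|s_n|^2\le\frac{C\sigma^2}{h^2n_2}\le C\Lambda^{-2}.
\]
If $\tau'\ge n_2$ then $w'_{n_2}=w_{n_2}$. By \eqref{eq:kl} and Pinsker's inequality, $\omega_{n_2}(x,x')\ge1/2$. Since $t\ge n_2$, hypothesis 2 holds.\qed

\subsection{Proof of Lemma~\ref{lem:conf}}

Let $\theta=Xw$, $W=\sum_i(1-\cos\theta_i)$ and $\beta=1/(1600k)$. Let $V$ be either $W$ or $W+\beta Q$. We show that both functions are nearly always close to even integers, which forces $Q$ to be small.

We have $\nabla W=X^\top\sin\theta$, $\nabla Q=X^\top\sin2\theta$ and $\|X\|^2\le k\mu^2$. Also $1-|\cos\theta_i|\le\sin^2\theta_i$. Therefore
\[
\ip{\nabla V}{\nabla W}\ge\mu^2Q/800,\qquad\dist(V,2\Z)\le2Q,\qquad |\nabla V|\le Ck\mu,\qquad\|\nabla^2V\|\le Ck\mu^2 .
\]
The examples $(p,\pm1)$ cancel in the mean gradient, so $\nabla L=\frac{(1-\delta)\varepsilon}{2(k-1)}\nabla W+O(\delta)$. One step has length at most $h(|\xi|+5)$. By Taylor's formula, the change $\Delta V$ in one step satisfies
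\[
\E\Delta V\le-ch\varepsilon\mu^2Q/k+Ck^2\mu^2h^2 .
\]
If $\gamma\ge1$ and $\gamma k^2\mu h\le1$, then $\E[(\Delta V)^2e^{\gamma|\Delta V|}]\le Ck^3\mu^2h^2$. Using $e^s\le1+s+s^2e^{|s|}$,
\[
\E e^{\gamma\Delta V}\le1-\gamma\mu^2h^2\Bigl(\frac{c\,\varepsilon Q}{kh}-Ck^3\gamma\Bigr).
\]
Put $\iota=\beta\eta^2/4$ and $\gamma=c'\iota\varepsilon/(k^4h)$, with $c'$ a small constant. This $\gamma$ is allowed, because $\varepsilon\mu\le2$ and $C_\eta$ is large. We get $\E e^{\gamma\Delta V}\le2$ everywhere, and $\E e^{\gamma\Delta V}\le1-h^2$ where $\dist(V,2\Z)\ge\iota$.

For $0\le j<k$, let $a=2j+\iota$, $b=2j+2-\iota$ and $F=\exp(\gamma(\min(V,b)-a))$. Then
\[
KF-F\le\begin{cases}1&\text{on }\{V<a\},\\-h^2F&\text{on }\{a\le V<b\},\\0&\text{on }\{V\ge b\}.\end{cases}
\]
Since $\int(KF-F)\,d\rho_y=0$, we get $\rho_y(a+\iota\le V<b)\le h^{-2}e^{-\gamma\iota}$.

Note that $0\le V<2k$. So outside a set of measure $2kh^{-2}e^{-\gamma\iota}$, both choices of $V$ are within $2\iota$ of $2\Z$. Their difference $\beta Q$ lies in $[0,1]$, so it is at most $4\iota$, which means $Q\le\eta^2$. Finally $\gamma\iota\ge c\eta^4\varepsilon/(k^6h)$, so the exceptional measure is at most $(h/M)^3$ when $C_\eta$ is large.\qed

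\subsection{Proof of Theorem~\ref{thm:gear}}

{\em Step 1: constants.} Fix $A$ so large that $1-\cos\varphi$ has mean $\bar f\le1/600$ under the density on the circle proportional to $e^{A\cos\varphi}$. Define
\[
a(\alpha)=1+\frac{\nu^2}2\sin^2\alpha\in[1,\tfrac32],\qquad b=\frac1{2\pi}\int_0^{2\pi}\frac{\cos2\alpha}{a(\alpha)}\,d\alpha .
\]
As $1/a$ is a strictly increasing function of $\cos2\alpha$, we have $b>0$. By continuity in $\nu\in[1/3,1]$, we have $b\ge c$. Set $\lambda=A/(4b)$ and $\delta=\lambda h/M$.

We will choose a small $\eta$, and then a large $C_1\ge\max(C_\eta,\lambda)$. The constants in $O(\cdot)$ depend on neither. The hypotheses give $\delta\le h$ and $1/(\mu h)\ge\frac12k^{C_1}\log(M/h)$. In particular, $h$ and $1/M$ are as small as we wish.

{\em Step 2: a fast angle and a slow angle.} Let $\{Xw\}$ be the representative of $Xw$ modulo $\pi$ in $[-\pi/2,\pi/2)^{k-1}$. Define
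\[
\hat w=w-X^\top(XX^\top)^{-1}\{Xw\},\qquad\alpha=\ip p{\hat w},\qquad\varphi=\ip q{\hat w}.
\]
The angles $\alpha,\varphi$ are well defined modulo $2\pi$ and do not depend on $y$.

Suppose $Q(w)\le\eta^2$. Then $|\{Xw\}|\le\pi\eta/2$ and $|\hat w-w|=O(\eta)$. Let $\Delta$ be the next step. We have $\|X\Delta\|_\infty\le1$ except with probability $2ke^{-c/(\mu h)^2}\le(h/M)^3$. In that case $\{X(w+\Delta)\}=\{Xw\}+X\Delta$, so $\hat w$ moves by exactly $\ip v\Delta v$. Thus
\[
(\alpha,\varphi)\longmapsto(\alpha+Y,\ \varphi+Y/M),\qquad Y=\nu\ip v\Delta .
\]
The gradients of the examples $(x_i,\varepsilon)$ are orthogonal to $v$, so they do not enter $Y$. With $\mathcal E=\eta+1/M+h$, the remaining examples give
\[
\E Y=-\frac{\nu^2h^2}M\bigl(2y\lambda\sin(2\alpha+\varphi)+O(\mathcal E)\bigr),\quad
\E Y^2=\nu^2h^2\bigl(a(\alpha)+O(\mathcal E)\bigr),\quad\E|Y|^3=O(h^3).
\]

{\em Step 3: a test function.} The function $f=1-y\cos\varphi$ has mean $\bar f$ under the density proportional to $e^{yA\cos\varphi}$. So there is a smooth periodic $\psi$ with
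\[
\psi''-yA\sin\varphi\,\psi'=e^{-yA\cos\varphi}\bigl(e^{yA\cos\varphi}\psi'\bigr)'=f-\bar f .
\]
The average of $\sin(2\alpha+\varphi)/a(\alpha)$ over $\alpha$ is $b\sin\varphi$. So there is a smooth periodic $\chi(\alpha,\varphi)$ with
\[
\chi_{\alpha\alpha}=4y\lambda\,\psi'(\varphi)\Bigl(\frac{\sin(2\alpha+\varphi)}{a(\alpha)}-b\sin\varphi\Bigr).
\]
Take $\psi$ with mean zero and $\chi$ with mean zero in $\alpha$. Both then have $C^3$ norm $O(1)$.

Let $\Psi=\psi(\varphi)+M^{-2}\chi(\alpha,\varphi)$. In the direction $(1,1/M)$, its first three derivatives are
\[
\psi'/M+O(M^{-2}),\qquad M^{-2}\bigl(\psi''+\chi_{\alpha\alpha}+O(1/M)\bigr),\qquad O(M^{-2}).
\]
Regard $\Psi$ as a bounded function of $w$. Where $Q\le\eta^2$, Step 2 and Taylor's formula give
\begin{align*}
\frac{2M^2}{\nu^2h^2}(K\Psi-\Psi)&=a(\alpha)(\psi''+\chi_{\alpha\alpha})-4y\lambda\sin(2\alpha+\varphi)\,\psi'+O(\mathcal E)\\
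&=a(\alpha)(f-\bar f)+O(\mathcal E).
\end{align*}
The left side integrates to zero against $\rho_y$. By Lemma~\ref{lem:conf}, the set $\{Q>\eta^2\}$ contributes $O(h)$ to the integral of either side. Hence
\[
\int f\,d\rho_y\le\int af\,d\rho_y\le\tfrac32\bar f+O(\mathcal E)\le\tfrac1{200}
\]
once $\eta$ is small and $C_1$ is large. So $\rho_y(y\cos\varphi\le0)\le1/200$. The set $\{\cos\varphi>0\}$ therefore has measure at least $0.995$ under $\rho_{+1}$, and at most $0.005$ under $\rho_{-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathbf e_i$ be the coordinate vectors. For an integer $m\ge2$, take $x_i=\mathbf e_i-m\mathbf e_{i+1}$, $p=\mathbf e_1$ and $q=\mathbf e_k$. Then $|X^\top s|\ge(m-1)|s|$ for all $s$, and $v$ is proportional to $(1,1/m,\dots,1/m^{k-1})$. This is a gear train with $\mu=m+1$ and $M=m^{k-1}$.

Take $\varepsilon=\mu^{-r}$ and the discrete metric on the examples. The $j$th derivative of \eqref{eq:loss} has norm at most $|y||x|^j$, so the loss is $(r,3^r)$-smooth. Choose
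\[
\mu=\bigl\lfloor\bigl(k^{C_1+1}h\log(1/h)\bigr)^{-1/r}\bigr\rfloor .
\]
For small $h$ we have $M\ge C_1$ and $\log(M/h)\le k\log(1/h)$. Theorem~\ref{thm:gear} applies, and $W_1(\P_{+1},\P_{-1})=\delta\le C_1h/m^{k-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:cube}}

Let the rows of $X$ be the $3n$ linear forms \eqref{eq:gears}. Let $p$ read $a_{n-1}$, and let $q$ read $a_n+a_0-2a_{n-1}$, so that $2p+q$ is boolean. On $\ker X$ we have $b_i=c_i=-a_i$ and $a_{i+1}=2a_i$. Hence $\nu\ge1/\sqrt8$ and $M=2^{n-1}$.

To give the forms \eqref{eq:gears} prescribed values $(r_i,s_i,t_i)$, set
\[
a_n=0,\qquad a_i=\tfrac12(a_{i+1}+r_i+s_i-t_i),\qquad b_i=r_i-a_i,\qquad c_i=s_i-a_i .
\]
Then $|a|\le|r+s-t|$, so this right inverse of $X$ has norm at most $3\sqrt3+2<10$. We thus have a gear train with $\mu=2$, and we may take $\varepsilon=1$. For $k\ge C$ and $h\le k^{-C}$, we have $M\ge C_1$ and $k^{C_1}h\log(M/h)\le1$. Theorem~\ref{thm:gear} gives the result, with $\delta\le C_1h\,2^{-(k-4)/3}$.\qed

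\end{document}
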